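# Sharp Detection Boundaries for Homogeneity Tests in Ultra-High-Dimensional Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Charbonnier, Verzelen and Villers found, up to constants, the rate at which two $k$-sparse Gaussian regressions in dimension $p$ can be told apart when $k\log p$ is small compared with both sample sizes $n_1,n_2$. We let $k\log p$ be an arbitrary constant multiple of $N=n_1+n_2$. We assume comparable sample sizes, $k\to\infty$ and $\log k=o(\log p)$.

Suppose that the designs share an arbitrary unknown covariance and that the coefficients differ in $s=o(k)$ places. The minimax squared separation, in units of the pooled noise variance, is then equivalent to $2s\log p\,(1/n_1+1/n_2)\,p^{2k/N}$. A test built from sequential quantile residuals attains this boundary.

For unrestricted differences and identity covariance, we compute the exact limit of the minimax separation in symmetrized Kullback–Leibler divergence. It lies within a factor four of $p^{2k/n}-1$. Here $n=n_1\wedge n_2$ if the noise levels may differ, $n=n_1\vee n_2$ if they are equal but unknown, and $n=n_1+n_2$ if they are equal and known. These three exponents persist for an unknown common covariance. The tests are not computationally efficient.

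## 1 Introduction

Consider two independent samples, of sizes $n_1\le n_2$, from the models
$$Y_i=X_i\beta_i+\epsilon_i,\qquad X_i\sim\mathcal N(0_p,\Sigma_i),\qquad \epsilon_i\sim\mathcal N(0,\sigma_i^2),\qquad i=1,2,$$
where $\epsilon_i$ is independent of $X_i$, $\Sigma_i$ is positive definite and $\sigma_i>0$. Motivated by the comparison of gene networks, Charbonnier, Verzelen and Villers [2] test
$$\mathcal H_0:\ \beta_1=\beta_2,\ \sigma_1=\sigma_2,\ \Sigma_1=\Sigma_2\qquad\text{against}\qquad \mathcal H_1:\ \beta_1\ne\beta_2\ \text{ or }\ \sigma_1\neq\sigma_2 .$$
With $\Delta=\beta_1-\beta_2$, they measure the distance to $\mathcal H_0$ by the symmetrized Kullback–Leibler divergence between the two conditional laws,
$$\mathcal K=\frac{R_1+R_2}{2}-1,\qquad R_1=\frac{\sigma_2^2+\|\Delta\|^2_{\Sigma_2}}{\sigma_1^2},\qquad R_2=\frac{\sigma_1^2+\|\Delta\|^2_{\Sigma_1}}{\sigma_2^2}.\tag{1}$$

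Theorem 4.1 of [2] concerns $k$-sparse vectors with $k\log p$ below a small multiple of $n_1$. For a common covariance $\Sigma$ and $s=|\Delta|_0$, it guarantees power under either of the conditions
$$\mathcal K\gtrsim\frac{k\log p}{n_1}\qquad\text{or}\qquad \|\Delta\|_\Sigma^2\gtrsim\frac{s\log p}{n_1}\,\big[\mathrm{Var}(Y_1)\wedge \mathrm{Var}(Y_2)\big].\tag{2}$$

This leaves two questions. The second condition treats the signal common to both samples as noise, and it is proved optimal only for a bounded signal-to-noise ratio. How far can the response variance be lowered towards the noise variance? The first condition involves only the smaller sample. What replaces it when $k\log p$ is too large for that sample?

### 1.1 Related work

Sharp constants for one-sample detection are given in [1, 7]. Verzelen [19] studied the ultra-high-dimensional regime $k\log p\gtrsim n$. He showed that the one-sample separation grows exponentially in $k\log(p/k)/n$ when the noise variance is unknown, but not when it is known. The constants in his exponents are unspecified.

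Reeves, Xu and Zadik [15] found the sharp threshold below which a binary sparse regression with independent covariates cannot be distinguished from noise. Information constraints indexed by subsets of the support appear in work on support recovery [8, 17]. Our lower bounds combine these ideas with the block prior of sparse superposition codes [9] and a truncation familiar from channel resolvability [6].

For two samples with a sparse difference, Gao and Wang [4] project out the common signal, which requires $N>p$. Zhu and Bradic [20] estimate nuisance parameters by a Dantzig-type selector. For change points, Cho, Kley and Li [3] compare marginal covariances, which leaves the common signal in the noise. We know of no earlier sharp boundary for the two-sample problem when $k\log p$ is of order $N$.

Our main test assembles classical tools: rotation tests [11], Bayes predictive densities conditioned on an initial block [13], and the Knothe–Rosenblatt transform [10, 16]. The central step of its analysis adapts Gromov's proof of the isoperimetric inequality [5].

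### 1.2 Our contribution

The results are asymptotic, with $n_1\asymp n_2$. The minimax statements also assume $k\to\infty$, $\log k=o(\log p)$ and $k\log p\asymp N$.

1. For sparse differences and any common covariance, the response variance in (2) can be replaced by its minimum with $\sigma^2p^{2k/N}$, where $\sigma^2$ is the pooled noise variance. In the minimax sense no further improvement is possible, even in the leading constant (Theorems 3.1 and 3.2).
2. For unrestricted differences and identity covariance, we obtain the exact boundary under three assumptions on the noise. Its exponent is governed by the smaller sample, the larger sample or the pooled sample, according to the assumption (Theorem 3.3).
3. For unknown covariances we obtain the same exponents. In the full model of [2], we also identify the leading constant in the limit of large $k\log p/N$ (Theorem 3.4).

Section 2 describes the test for sparse differences. Section 3 states the results and Section 4 discusses their scope. Proofs are in Section 5.

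### 1.3 Notation

We write $w_i=n_i/N$ and $\|x\|_\Sigma^2=x^\top\Sigma x$. The stacked data are $\mathbf Y\in\mathbb R^N$ and $\mathbf X\in\mathbb R^{N\times p}$. The matrix $\Pi$ projects $\mathbb R^N$ on the coordinates of sample 1, and $P_S$ projects on the column span of $\mathbf X_S$. We set
$$\sigma_{i,S}^2=\mathrm{Var}(Y_i\mid X_{i,S}),\qquad \bar\sigma_S^2=w_1\sigma_{1,S}^2+w_2\sigma_{2,S}^2,\qquad \bar\sigma^2=w_1\sigma_1^2+w_2\sigma_2^2 .$$

## 2 Description of the testing strategy

We first estimate the direction of the noise vector from the pooled data, ignoring the sample labels. We then check whether this direction correlates with a few covariates differently in the two samples.

The procedure depends on the level $\alpha$ and on a small $\eta\in(0,1/2)$. Set
$$D=\lfloor N/\sqrt{\log p}\rfloor\wedge p,\qquad j_0=2D+2,\qquad j_1=\lfloor(1-\eta)N\rfloor,\qquad m=j_1-j_0 .$$
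We assume $D\geq 1$ and $m\ge1$, which eventually holds in the regimes of Section 3.

### 2.1 Pooled predictive density (Step 1)

Draw a Haar orthogonal matrix $O$ of size $N$, and set $\tilde{\mathbf Y}=O\mathbf Y$, $\tilde{\mathbf X}=O\mathbf X$. For $|S|\le D$ and $j\ge j_0$, let $\tilde{\mathbf X}_{j,S}$ consist of the first $j$ rows of $\tilde{\mathbf X}_S$. Let $\mathrm{RSS}_{S,j}$ be the residual sum of squares of $(y_1,\dots,y_j)$ on this matrix, and
$$q_{S,j}(y)=\Gamma\Big(\frac{j-|S|}2\Big)\,(\pi\,\mathrm{RSS}_{S,j})^{-(j-|S|)/2}\,\det(\tilde{\mathbf X}_{j,S}^\top\tilde{\mathbf X}_{j,S})^{-1/2}.$$
This is the marginal likelihood of model $S$ under the improper prior $2\,d\beta_S\,d\sigma/\sigma$. Fix $y_j=\tilde Y_j$ for $j\le j_0$. Then
$$f=\sum_{|S|\le D}\frac1{(D+1)\binom p{|S|}}\,\frac{q_{S,j_1}}{q_{S,j_0}}$$
is a probability density in the $m$ variables $y_{j_0+1},\dots,y_{j_1}$. Its one-step conditional densities are mixtures of Student densities.

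### 2.2 Quantile residuals (Step 2)

Choose $M$ so that $[-M,M]$ has standard Gaussian mass $1-\eta$. Let $G$ be the distribution function of a standard Gaussian conditioned on this interval. Let $C_j(\cdot\mid y_{<j})$ be the conditional distribution function of $y_j$ under $f$. Define
$$t_j=G^{-1}\big(C_j(\tilde Y_j\mid\tilde Y_{<j})\big)\quad\text{for }j_0<j\le j_1,\qquad t_j=0\quad\text{otherwise},$$
and rotate back: $\hat r=O^\top t$.

### 2.3 Statistics and calibration (Step 3)

For $1\le|T|\le D$, let
$$b_T=\frac{(I-P_T)\hat r}{\|(I-P_T)\hat r\|},\qquad F_T=\|P_T\,\Pi\,b_T\|^2,$$
with $b_T=0$ if the denominator vanishes. Let $c_l$ be the upper quantile of order $\alpha2^{-l}/\binom pl$ of $W(1-W)W'$, where $W\sim\mathrm{Beta}(\frac{n_1}2,\frac{n_2}2)$ and $W'\sim\mathrm{Beta}(\frac l2,\frac{N-1-l}2)$ are independent. The test $\phi_\eta$ rejects when $F_T>c_{|T|}$ for some $T$.

**Proposition 2.1 (Size of $\phi_\eta$).** *At every parameter of $\mathcal H_0$, sparse or not, $\mathbb P[\phi_\eta=1]\le\alpha$.*

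## 3 Power and minimax separation

Fix $\alpha,\delta>0$ with $\alpha+\delta<1$. Given a parameter set $\Theta$ and a loss, the *minimax separation* $\rho^*$ is the infimum of the numbers $\rho$ for which some test has

- type I error at most $\alpha$ on $\Theta\cap\mathcal H_0$;
- type II error at most $\delta$ at all points of $\Theta$ with loss at least $\rho$.

We use two assumptions.

**B.1:** $N\to\infty$, $p\to\infty$, and $w_1$ has a limit in $(0,1/2]$.

**B.2:** $k\to\infty$, $\log k=o(\log p)$, and $2k\log p/N\to h\in(0,\infty)$.

In limiting formulas, $w_i$ stands for its limit. Assumption B.2 gives $k=o(N)$ and $p^{2k/N}\to e^h$. It covers, for instance, $\log p\sim N^a$ and $k\sim hN^{1-a}/2$ with $0<a<1$.

### 3.1 Sparse differences

**Theorem 3.1 (Power of $\phi_\eta$).** *For all $\varepsilon,L>0$ there is $\eta=\eta(\varepsilon,L)$ with the following property. Assume B.1. Consider any sequence of parameters with $\Sigma_1=\Sigma_2=\Sigma$, $s=|\Delta|_0\ge1$, $s\log p=o(N)$ and*
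$$\|\Delta\|_\Sigma^2\ \ge\ (1+\varepsilon)\,2s\log p\,\Big(\frac1{n_1}+\frac1{n_2}\Big)\ \min_{|S|\le LN/\log p}\ \bar\sigma_S^2\,p^{2|S|/N}.\tag{3}$$
*Then $\mathbb P[\phi_\eta=1]\to1$.*

**Remark 3.1.** Neither sparsity of $\beta_i$ nor any eigenvalue condition on $\Sigma$ is assumed, and the test does not use $s$. The choice $S=\emptyset$ gives the pooled response variance, as in (2). Any other $S$ trades a smaller residual variance against the factor $p^{2|S|/N}$.

**Theorem 3.2 (Sharp boundary for sparse differences).** *Assume B.1, B.2 and $1\le s=o(k)$, and fix $V\in(1,\infty]$. Let $\Theta$ be defined by*
$$\Sigma_1=\Sigma_2=\Sigma,\qquad |\beta_i|_0\le k,\qquad|\Delta|_0\le s,\qquad \mathrm{Var}(Y_i)\le V\sigma_i^2\qquad(i=1,2).$$
*For the loss $\|\Delta\|_\Sigma^2/\bar\sigma^2$,*
$$\rho^*\ \sim\ 2s\log p\,\Big(\frac1{n_1}+\frac1{n_2}\Big)\,\big(V\wedge e^{h}\big).$$
*The same equivalent holds if $\Sigma=I_p$ is known.*

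**Remark 3.2.** The normalization of [2] therefore has the right dependence on the signal-to-noise ratio up to $V=p^{2k/N}$, and not beyond. In the worst case, the unknown common signal multiplies the noise variance by exactly $p^{2k/N}$. An unknown, ill-conditioned covariance adds no further cost.

**Remark 3.3 (Informal justification).** If the mean of $\mathbf Y$ is drawn among $p^k$ vectors, the entropy power of $\mathbf Y$ is at most $\sigma^2p^{2k/N}$. By Stam's inequality [18], the posterior mean of the noise then has squared correlation at least $p^{-2k/N}$ with the noise. That statement holds only on average and for known $\sigma$. Lemma 5.1 provides a substitute that holds at each parameter.

### 3.2 Unrestricted differences, identity covariance

Let $\mathcal F$ be the set of $(x_1,x_2,z_1,z_2)$ such that
$$0<x_i\le z_i\le1,\qquad x_1^{w_1}z_2^{w_2}\ge e^{-h},\qquad z_1^{w_1}x_2^{w_2}\ge e^{-h},$$
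and define
$$\Psi(x,z)=\Big(1+\sqrt{(1-z_1)(1-z_2)}\Big)\Big(\frac1{x_1}+\frac1{x_2}\Big)-2 .$$

**Theorem 3.3 (Three boundaries).** *Assume B.1 and B.2. Let $\Sigma_1=\Sigma_2=I_p$ and $|\beta_i|_0\le k$, and take the loss $\mathcal K$.*

*(i) If $\sigma_1,\sigma_2$ are unrestricted, then $\rho^*\to\rho_{\rm u}:=\max_{\mathcal F}\Psi$, and*
$$e^{h/w_1}+e^{h/w_2}-2\ \le\ \rho_{\rm u}\ \le\ 2\,(e^{h/w_1}+e^{h/w_2}-2).$$

*(ii) If $\sigma_1=\sigma_2$ is unknown, then $\rho^*\to\rho_{\rm e}:=\max_{\mathcal F\cap\{x_1=x_2\}}\Psi$, and*
$$2\,(e^{h/w_2}-1)\ \le\ \rho_{\rm e}\ \le\ 4\,(e^{h/w_2}-1).$$

*(iii) If $\sigma_1=\sigma_2$ is known, then $\rho^*\to4\,(e^h-1)$.*

*When $w_1=w_2$, we have $\rho_{\rm u}=\rho_{\rm e}=2(e^{2h}-1)$.*

**Remark 3.4.** The three exponents are the limits of
$$\frac{2k\log p}{n_1\wedge n_2},\qquad \frac{2k\log p}{n_1\vee n_2},\qquad \frac{2k\log p}{n_1+n_2}.$$
A large second sample thus removes the exponential growth if the noise levels are equal, and does not if they may differ. The sparsity condition of [2] involves the right sample size only in case (i). In contrast with the one-sample problem [19], knowing the variance does not remove the exponential growth.

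### 3.3 Unrestricted differences, unknown covariances

Put $r_1=(e^h/w_2)^{1/w_1}$ and $r_2=(e^h/w_1)^{1/w_2}$. The lower bounds of Theorem 3.3 remain valid in the larger models below.

**Theorem 3.4.** *Assume B.1 and B.2. Let $|\beta_i|_0\le k$ and take the loss $\mathcal K$.*

*(i) If $\Sigma_1,\Sigma_2,\sigma_1,\sigma_2$ are unrestricted, as in [2], then $\limsup\,(1+\rho^*)\le(r_1+r_2)/2$. Moreover, for every $\varepsilon\in(0,1)$ there is $h_0(\varepsilon)$ such that, for $h\ge h_0(\varepsilon)$,*
$$\liminf\,(1+\rho^*)\ge(1-\varepsilon)^2\,(r_1+r_2)/2 .$$

*(ii) If $\Sigma_1=\Sigma_2$ and $\sigma_1=\sigma_2$ are both unknown, then $\limsup\,(1+\rho^*)\le r_2$.*

*(iii) If $\Sigma_1=\Sigma_2$ is unknown and $\sigma_1=\sigma_2$ is known, then $\limsup\rho^*\le(e^h-1)/(w_1w_2)$. In particular, $\rho^*\to4(e^h-1)$ when $w_1=w_2$.*

**Remark 3.5.** For balanced samples and large $h$, the boundary in the full model is about $4e^{2h}$, twice its value for identity covariance. The upper bound in (i) involves no factor comparing $\Sigma_1$ with $\Sigma_2$.

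## 4 Discussion

**Range of sparsity.** The condition $\log k=o(\log p)$ is used only in the lower bounds, through Lemma 5.4. The proof of that lemma works for $k\le p^\gamma$ with $\gamma$ small. The lower bounds therefore hold for such $k$, up to a factor that tends to one as $\gamma\to0$. We do not obtain the exact constant for fixed $\gamma$.

**Design hypotheses.** Theorem 3.1 needs Gaussian designs with a common covariance, because its proof rests on rotation invariance. For unknown covariances, unrestricted differences and fixed $h$, the exact constant remains open outside the balanced case of Theorem 3.4(iii).

**Computation.** All our tests enumerate supports. We do not know whether a polynomial-time procedure, such as the Lasso-based test of [2], can approach these boundaries.

## 5 Proofs

Asymptotic statements are proved along arbitrary sequences of admissible parameters, so they hold uniformly. Standard tail bounds are collected in Lemma 5.5.

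### 5.1 Proof of Proposition 2.1

Write $Z=(\mathbf Y,\mathbf X)$. For any orthogonal $Q$,
$$\hat r(QZ,O)=Q\,\hat r(Z,OQ).\tag{4}$$
Since $OQ$ is again Haar distributed, any rotation that preserves the law of $Z$ preserves that of $(Z,\hat r)$. Under $\mathcal H_0$, every rotation does so. Hence, given $b_T\ne0$, the vector $b_T$ is uniform on the sphere and the range of $P_T$ is a uniform $|T|$-dimensional subspace of $b_T^\perp$.

Put $W=\|\Pi b_T\|^2$. The component of $\Pi b_T$ orthogonal to $b_T$ has squared norm $W(1-W)$. Thus $F_T$ has the law used to define $c_{|T|}$, and a union bound over $T$ concludes. ∎

### 5.2 Proof of Theorem 3.1

**Decomposition of the data.** Let $U=\mathbf X\Delta$, $\bar\beta=w_1\beta_1+w_2\beta_2$ and $J=\Pi-w_1I$. With $\boldsymbol\epsilon$ the stacked noise,
$$\xi:=\mathbf Y-\mathbf X\bar\beta=JU+\boldsymbol\epsilon,\qquad \tau^2:=\frac{\mathbb E\|\xi\|^2}{N}=\bar\sigma^2+w_1w_2\|\Delta\|_\Sigma^2 .$$
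Write $u=U/\|U\|$ and $\xi=au+\varrho v$, where $\varrho>0$ and $v$ is a unit vector orthogonal to $u$.

Since $\operatorname{tr}J=0$ and $\operatorname{tr}J^2=Nw_1w_2$, we have $\mathbb E\langle U,\xi\rangle=0$ and $\mathbb E\langle U,J\xi\rangle=Nw_1w_2\|\Delta\|_\Sigma^2$. Each coordinate of $\xi$ has variance at most $\tau^2/w_1$. Both inner products therefore have standard deviation $O(\sqrt N\,\|\Delta\|_\Sigma\,\tau)$, while $\|U\|^2$ and $\|\xi\|^2$ have relative fluctuations $O_P(N^{-1/2})$. It follows that
$$\varrho^2=(1+o_P(1))N\tau^2,\qquad \langle u,\Pi v\rangle=\langle u,Jv\rangle=\frac{w_1w_2\|\Delta\|_\Sigma}{\tau}+O_P(N^{-1/2}).\tag{5}$$

Because the covariance is common, $\mathbf X=Uc^\top+\mathbf X^\perp$ with $c=\Sigma\Delta/\|\Delta\|_\Sigma^2$. The rows of $\mathbf X^\perp$ are i.i.d. centered Gaussian and independent of $(U,\xi)$. Conditionally on $(U,\xi)$, this gives two facts.

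**(I1)** The law of $Z$, and by (4) that of $(Z,\hat r)$, is invariant under orthogonal maps fixing $u$ and $v$.

**(I2)** If $T\supset\operatorname{supp}\Delta$ and $|T|<N$, the range of $P_T-uu^\top$ is a uniform subspace of $u^\perp$ of dimension $|T|-1$.

**Reduction to a correlation.** Take $T=\operatorname{supp}\Delta$, which eventually satisfies $|T|\le D$. As $b_T\perp u$, we can write $b_T=\langle b_T,v\rangle v+g$ with $g\in\{u,v\}^\perp$ and $\|g\|\le1$. By (I1), $\mathbb E\langle u,\Pi g\rangle^2\le1/(N-2)$. By (I2), $\|P_Tv\|^2=O_P(s/N)$, so that
$$|\langle b_T,v\rangle|\ge\frac{|\langle\hat r,v\rangle|}{\|\hat r\|}-O_P(\sqrt{s/N}).$$
Using $\sqrt{F_T}\ge|\langle u,\Pi b_T\rangle|$, (5) and $w_1w_2\|\Delta\|_\Sigma\le\tau$, we obtain
$$\sqrt{F_T}\ \ge\ \frac{|\langle\hat r,v\rangle|}{\|\hat r\|}\cdot\frac{w_1w_2\|\Delta\|_\Sigma}{\tau}-O_P(\sqrt{s/N}).\tag{6}$$

Three lemmas bound this correlation. The first shows that any density which is large at the data yields residuals correlated with the noise.

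**Lemma 5.1 (From densities to residuals).** *Let $f$ be a density on $\mathbb R^m$ whose conditional densities $f(y_j\mid y_{<j})$ are positive and continuous in $y_j$. Define $t=t(y)$ from $f$ as in Step 2. Let $y=\mu+\sigma\zeta$, with $\mu\in\mathbb R^m$ and $\sigma>0$ fixed and $\zeta\sim\mathcal N(0,I_m)$. For every $x>1$, with probability at least $1-2/x$,*
$$\frac{|\langle t,\zeta\rangle|}{\sqrt m\,\|t\|}\ \ge\ (1-\eta)\sqrt{2\pi e}\;\sigma\Big(\frac{f(y)}x\Big)^{1/m}-2M\sqrt{\frac xm}.$$

**Lemma 5.2 (Size of the predictive density).** *For any deterministic sequence of sets with $|S|\le D$,*
$$\Big(\frac{q_{S,j_1}}{q_{S,j_0}}(\tilde{\mathbf Y})\Big)^{-2/m}=(1+o_P(1))\,2\pi e\,\frac{\|(I-P_S)\mathbf Y\|^2}{N}.$$

**Lemma 5.3 (Comparison with Gaussian noise).** *Let $\zeta$ consist of the first $j_1$ coordinates of $\sqrt{N-1}\,Ov$. There is a constant $C_\eta$ such that, with probability tending to one, the conditional law of $\zeta$ given $(\tilde{\mathbf X},a,\varrho)$ is at most $C_\eta\,\mathcal N(0,I_{j_1})$.*

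**Conclusion.** We have $\tilde{\mathbf Y}=(\tilde{\mathbf X}\bar\beta+aOu)+\varrho\,Ov$, and the term in parentheses is a function of $(\tilde{\mathbf X},a)$. If $\zeta$ were standard Gaussian, Lemma 5.1 would apply conditionally on $(\tilde{\mathbf X},a,\varrho,\zeta_1,\dots,\zeta_{j_0})$, with $\sigma=\varrho/\sqrt{N-1}$. By Lemma 5.3, its conclusion fails under the true law with probability at most $2C_\eta/x+o(1)$. Since $m/N\to1-\eta$, (5) gives
$$\frac{|\langle\hat r,v\rangle|}{\|\hat r\|}\ge(1-o_P(1))(1-\eta)^{3/2}\sqrt{2\pi e}\;\tau f(\tilde{\mathbf Y})^{1/m}-O_P(N^{-1/2}).\tag{7}$$

Let $S$ attain the minimum in (3); eventually $|S|\le D$. Let $\gamma_i$ be the $\Sigma$-orthogonal projection of $\beta_i$ on the vectors supported by $S$, so that $\|\gamma_1-\gamma_2\|_\Sigma\le\|\Delta\|_\Sigma$. Then
$$\|(I-P_S)\mathbf Y\|^2\le\|\mathbf Y-\mathbf X(w_1\gamma_1+w_2\gamma_2)\|^2\le(1+o_P(1))N\tau_S^2,\qquad\tau_S^2:=\bar\sigma_S^2+w_1w_2\|\Delta\|_\Sigma^2 .$$
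Keeping only the term $S$ in $f$, Lemma 5.2 yields $\sqrt{2\pi e}\,f^{1/m}\ge(1-o_P(1))\,p^{-|S|/m}/\tau_S$. With (6) and (7),
$$\sqrt{F_T}\ge(1-o_P(1))(1-\eta)^{3/2}\,p^{-|S|/m}\,\frac{w_1w_2\|\Delta\|_\Sigma}{\tau_S}-O_P(\sqrt{s/N}).$$

The right side of (3) is $o(\bar\sigma_S^2)$, and $1/n_1+1/n_2=1/(Nw_1w_2)$. As $z\mapsto z/(\bar\sigma_S^2+z)$ is increasing, (3) implies
$$\frac{w_1w_2\|\Delta\|_\Sigma^2}{\tau_S^2}\ge(1+\varepsilon-o(1))\,\frac{2s\log p}N\,p^{2|S|/N}.$$
Using $|S|\log p\le LN$ and $\log p\to\infty$, we conclude that
$$F_T\ge(1-o_P(1))\,(1+\varepsilon)(1-\eta)^3e^{-2L\eta/(1-\eta)}\;w_1w_2\,\frac{2s\log p}N .\tag{8}$$

It remains to bound $c_s$. Write $W'=\chi^2_s/(\chi^2_s+\chi^2_{N-1-s})$ and fix $\theta>0$. By Lemma 5.5, $W(1-W)W'\le(1+\theta)w_1w_2\chi_s^2/N$ outside an event whose probability is exponentially small in $N$. That probability is $o((2p)^{-s})$. Lemma 5.5(iii) with $x=s\log(2p)+\log(2/\alpha)$ then gives
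$$c_s\le(1+o(1))\,w_1w_2\,\frac{2s\log p}N .$$
Choose $\eta$ so that $(1+\varepsilon)(1-\eta)^3e^{-2L\eta/(1-\eta)}>1$. By (8), $F_T>c_s$ with probability tending to one. ∎

**Proof of Lemma 5.1.** As a function of $y_j$, the residual $t_j$ is bounded, increasing and continuously differentiable. Its derivative is
$$\dot t_j=\frac{f(y_j\mid y_{<j})}{G'(t_j)}=(1-\eta)\sqrt{2\pi}\,e^{t_j^2/2}f(y_j\mid y_{<j}).$$
Gaussian integration by parts gives
$$d_j:=\mathbb E[t_j\zeta_j\mid\zeta_{<j}]=\mathbb E[\sigma\dot t_j\mid\zeta_{<j}]>0 .$$
Hence $\prod_j(\sigma\dot t_j/d_j)$ has mean one, and it is at most $x$ with probability at least $1-1/x$. On that event, the arithmetic–geometric mean inequality gives
$$\frac1m\sum_jd_j\ge\Big(\frac1x\prod_j\sigma\dot t_j\Big)^{1/m}=\kappa E,$$
where $\kappa=(1-\eta)\sqrt{2\pi e}\,\sigma(f(y)/x)^{1/m}$ and $E=\exp\{(\|t\|^2/m-1)/2\}$.

The sum $\sum_j(t_j\zeta_j-d_j)$ is a martingale with variance at most $M^2m$. Its absolute value is at most $M\sqrt{mx}$ with probability at least $1-1/x$. Since $E\ge1/2$, the two events together imply
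$$\langle t,\zeta\rangle\ge mE\,\big(\kappa-2M\sqrt{x/m}\big).$$
If the last factor is negative there is nothing to prove. Otherwise use $E\ge\|t\|/\sqrt m$, which follows from $e^{(z^2-1)/2}\ge z$. ∎

**Proof of Lemma 5.2.** The variable $\|(I-P_S)\mathbf Y\|^m\,q_{S,j_1}/q_{S,j_0}$ is unchanged when $(\tilde{\mathbf X}_S,\tilde{\mathbf Y})$ is replaced by $(\tilde{\mathbf X}_SA,\ \lambda\tilde{\mathbf Y}+\tilde{\mathbf X}_S\gamma)$, with $A$ invertible and $\lambda>0$. It therefore depends only on the Gram–Schmidt orthonormalization of these columns. That frame is uniform because $O$ is Haar. So we may assume that $(\tilde{\mathbf X}_S,\tilde{\mathbf Y})$ has i.i.d. standard Gaussian entries.

Then $\|(I-P_S)\mathbf Y\|^2/N\to1$ in probability, and $\mathrm{RSS}_{S,j}\sim\chi^2_l$ with $l=j-|S|$. By Stirling's formula,
$$\log\big[\Gamma(l/2)(\pi\chi^2_l)^{-l/2}\big]=-\tfrac l2\log(2\pi e)+O_P(\sqrt l).$$
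Adding row $j$ multiplies the determinant by $1+\ell_j$, where $\ell_j\geq0$. The inverse Wishart mean gives $\mathbb E\ell_j=|S|/(j-|S|-2)\le2D/(j-1)$ for $j>j_0$. The logarithm of the ratio of determinants is thus nonnegative, with mean at most $2D\log(N/D)=o(N)$. Altogether,
$$\log(q_{S,j_1}/q_{S,j_0})=-\tfrac m2\log(2\pi e)+o_P(N).\qquad∎$$

**Proof of Lemma 5.3.** The matrix $O\mathbf X^\perp$ is independent of $(O,U,\xi)$. Given $(U,\xi)$, the pair $(Ou,Ov)$ is a uniform orthonormal pair. So, given $(\tilde{\mathbf X},a,\varrho)$, the vector $Ov$ is uniform on the unit sphere of $(Ou)^\perp$.

Let $u'$ consist of the first $j_1$ coordinates of $Ou$. Then $\zeta$ is conditionally distributed as $(I-u'u'^\top)^{1/2}\zeta'$, where $\zeta'$ consists of $j_1$ coordinates of a uniform point on the sphere of radius $\sqrt{N-1}$ in $\mathbb R^{N-1}$. If $g_l$ denotes the $\chi^2_l$ density, the density of $\zeta'$ with respect to $\mathcal N(0,I)$ is
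$$g_{N-1-j_1}(N-1-\|\zeta'\|^2)\,/\,g_{N-1}(N-1)=O(\eta^{-1/2}).$$
Finally, $\mathcal N(0,I-u'u'^\top)\le(1-\|u'\|^2)^{-1/2}\mathcal N(0,I)$, and $1-\|u'\|^2\to\eta$ in probability. ∎

### 5.3 A general lower bound and proof of Theorem 3.2

Let $\mathbb P_0$ be the law under which all entries of $(\mathbf Y,\mathbf X)$ are i.i.d. standard Gaussian. Let $Q_1,Q_2$ be centered nondegenerate Gaussian laws for a response and $d$ covariates. We require that the response has variance one and that the covariance eigenvalues are at most a constant $\Lambda\ge1$.

Take $d$ disjoint blocks of size $\lfloor p/d\rfloor$ in $\{1,\dots,p\}$. Let $\omega$ select one index in each block, uniformly and independently. Under $\mathbb P_\omega$, the response and the selected covariates follow $Q_i$ in sample $i$. All other covariates are independent standard Gaussian.

For $T\subset\{1,\dots,d\}$, let $Q_{i,T}$ be the marginal law of the response and the covariates in $T$, and put
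$$I(T)=\sum_{i=1}^2n_i\,\mathrm{KL}\big(Q_{i,T}\,\|\,\mathcal N(0,I)\big).$$

**Lemma 5.4.** *Suppose that $p\to\infty$, $\log d=o(\log p)$ and, for some fixed $\eta\in(0,1)$,*
$$I(T)\le(1-\eta)|T|\log p\quad\text{for all }T.\tag{9}$$
*Then the total variation distance between $\mathbb E_\omega\mathbb P_\omega$ and $\mathbb P_0$ tends to zero.*

*Proof.* Let $L_{\omega,T}$ be the likelihood ratio of $\mathbb P_\omega$ to $\mathbb P_0$ for the response and the selected covariates in $T$. Let $L_\omega$ be the full ratio, and note that $L_{\omega,\emptyset}=1$. Define
$$E_\omega=\{L_{\omega,T}\le p^{(1-\eta/2)|T|}\ \text{for all }T\}.$$

Under $\mathbb P_\omega$, the variable $\log L_{\omega,T}-I(T)$ is a sum of independent terms $\frac12(\lambda-1)(\chi^2_1-1)$. There is one term for each observation and each covariance eigenvalue $\lambda$ of the relevant $Q_{i,T}$, and $2I(T)=\sum(\lambda-1-\log\lambda)$. We have $\log\mathbb Ee^{z(\chi_1^2-1)}\le2z^2$ for $|z|\le1/4$, and $(\lambda-1)^2\le2\Lambda(\lambda-1-\log\lambda)$. Hence, for $\theta=\eta/(8\Lambda)$,
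$$\log\mathbb E\,e^{\theta(\log L_{\omega,T}-I(T))}\le2\Lambda\theta^2I(T).$$
Markov's inequality, (9) and a union bound give
$$\mathbb P_\omega(E_\omega^c)\le\big(1+p^{-\eta^2/(32\Lambda)}\big)^d-1\to0.$$

Suppose now that $\omega$ and $\omega'$ agree exactly on the blocks in $T$. Under $\mathbb P_0$, given the response and the shared covariates, $L_\omega$ and $L_{\omega'}$ are independent with mean $L_{\omega,T}$. Therefore
$$\mathbb E_0[L_\omega\mathbf 1_{E_\omega}L_{\omega'}\mathbf 1_{E_{\omega'}}]\le\mathbb E_0\big[L_{\omega,T}^2\mathbf 1\{L_{\omega,T}\le p^{(1-\eta/2)|T|}\}\big]\le p^{(1-\eta/2)|T|}.$$
Let $\tilde L$ be the average of $L_\omega\mathbf 1_{E_\omega}$ over $\omega$. Then $\mathbb E_0\tilde L\to1$ and
$$\mathbb E_0\tilde L^2\le\big(1+p^{1-\eta/2}/\lfloor p/d\rfloor\big)^d\to1 .$$
So $\tilde L\to1$ in $L^1(\mathbb P_0)$. The untruncated average is at $L^1$ distance $1-\mathbb E_0\tilde L$ from $\tilde L$. ∎

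Since $\alpha+\delta<1$, the lemma eventually gives $\rho^*\ge\rho$ whenever $\mathbb P_0$ and all $\mathbb P_\omega$ belong to the model and each $\mathbb P_\omega$ has loss at least $\rho$.

When the covariates are standard Gaussian under $Q_i$, with coefficient vector $\beta_i$,
$$I(T)=-\sum_{i}\frac{n_i}2\log\Big(1-\sum_{j\in T}\beta_{i,j}^2\Big).\tag{10}$$
We always split the $d$ covariates into a few groups on which each $\beta_i$ is constant. Then (10) is convex in the numbers of elements that $T$ takes from the groups. It thus suffices to check (9) on unions of groups.

**Proof of Theorem 3.2.** For the upper bound, use Proposition 2.1 and Theorem 3.1. Take either $S=\emptyset$ or the union of the two supports, which has at most $k+s$ elements.

For the lower bound, fix $\varepsilon\in(0,1)$ and $x$ with $1<1/x<V\wedge e^h$. Let
$$r=(1-\varepsilon)\,\frac{2s\log p}{Nw_1w_2},$$
which tends to zero. We use two groups.

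- On a group of $k-s$ covariates, $\beta_1$ and $\beta_2$ are equal, with squared norm $1-x$.
- On a group of $s$ covariates, $\beta_1=w_2\Delta$ and $\beta_2=-w_1\Delta$, with $\|\Delta\|^2=r$.

The noise variances $\sigma_1^2=x-w_2^2r$ and $\sigma_2^2=x-w_1^2r$ give unit response variances. They eventually satisfy the constraint involving $V$.

For the second group alone, (10) gives $I\sim Nw_1w_2r/2=(1-\varepsilon)s\log p$. For the two unions containing the first group, $I\sim\frac N2\log(1/x)$, whereas $|T|\log p\sim\frac N2h$. So (9) holds for some $\eta>0$. The loss is at least $r/x$. Let $\varepsilon\to0$ and $1/x\to V\wedge e^h$. ∎

### 5.4 Proof of Theorem 3.3

Let $\mathcal F'$ denote $\mathcal F$ in case (i), $\mathcal F\cap\{x_1=x_2\}$ in case (ii), and $\mathcal F\cap\{x_1=x_2\ge e^{-h}\}$ in case (iii). We show that $\rho^*\to\max_{\mathcal F'}\Psi$, and then evaluate this maximum. Note that if $\sigma_i^2=x_i$ and $\|\beta_i\|^2=1-x_i$, then (1) becomes
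$$\mathcal K=(1-\langle\beta_1,\beta_2\rangle)(1/x_1+1/x_2)-2 .\tag{11}$$

**Lower bound.** Take $(x,z)\in\mathcal F'$ and $\theta\in(0,1)$. Define $a_0,a_1,a_2\ge0$ by
$$z_1^{w_1}z_2^{w_2}=e^{-a_0h},\qquad(x_i/z_i)^{w_i}=e^{-a_ih}.$$
The definition of $\mathcal F$ gives $a_0+a_i\le1$ for $i=1,2$. Use three groups of sizes $\lfloor a_lk\rfloor$, $l=0,1,2$.

- On group 0, $\beta_1$ and $\beta_2$ have opposite signs, and $\beta_i$ has squared norm $1-z_i^\theta$.
- On group $i\in\{1,2\}$, $\beta_i$ has squared norm $z_i^\theta-x_i^\theta$ and the other vector vanishes.

A group with $a_l=0$ carries no signal and is omitted. Set $\sigma_i^2=x_i^\theta$. Both vectors are $k$-sparse, and (11) gives $\mathcal K=\Psi(x^\theta,z^\theta)$.

Let $T$ be a union of groups and $a_T$ the sum of the corresponding $a_l$, so that $|T|\log p\sim a_ThN/2$. If $T$ contains group 0, then (10) gives $I(T)\sim\theta a_ThN/2$. Otherwise this equivalent is an upper bound, because $1-(z_i^\theta-x_i^\theta)\ge(x_i/z_i)^\theta$. So Lemma 5.4 applies, and letting $\theta\to1$ settles cases (i) and (ii).

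In case (iii), rescale the response so that the known variance is $x_1^\theta$. The law $\mathbb P_0$ need not belong to the model. Apply Lemma 5.4 a second time, with $\beta_1=\beta_2$ constant on $k$ covariates and of squared norm $1-x_1^\theta$. Condition (9) holds because $x_1\ge e^{-h}$. This mixture of null laws is also close to $\mathbb P_0$, and the triangle inequality concludes.

**Upper bound.** Hold out $n_0=\lfloor\sqrt{kN}\rfloor$ observations from each sample, so that $k\ll n_0\ll N$. Let $\mathrm{RSS}_i(S)$ be the residual sum of squares on the rest of sample $i$. Let $\hat S$ minimize
$$\sum_iw_i\log\mathrm{RSS}_i(S)+\frac{2|S|\log p}N\qquad\text{over }|S|\le2k .$$

Write $S_i=\operatorname{supp}\beta_i$ and $S_0=S_1\cup S_2$. The set $S_0$ has at most $4^k=e^{o(N)}$ subsets. By Lemma 5.5(iii), $\mathrm{RSS}_i(A)=(1+o_P(1))\,n_i\sigma_{i,A}^2$ uniformly over $A\subset S_0$.

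Let $B$ be disjoint from $S_0$, with $|A|+|B|\le 2k$. The two ratios $\mathrm{RSS}_i(A\cup B)/\mathrm{RSS}_i(A)$ are independent Beta variables, with parameters $(n_i-n_0-|A|-|B|)/2$ and $|B|/2$. There are at most $4^kp^b$ pairs $(A,B)$ with $|B|=b$. Lemma 5.5(i), Markov's inequality and a union bound give, uniformly in $(A,B)$,
$$\sum_iw_i\log\frac{\mathrm{RSS}_i(A)}{\mathrm{RSS}_i(A\cup B)}\le\frac{2|B|\log p}N+o_P(1).$$
Now put $A=\hat S\cap S_0$. Comparing the criterion at $\hat S$ and at $A\cup S_l$ yields
$$\sum_iw_i\log\frac{\sigma_{i,A}^2}{\sigma^2_{i,A\cup S_l}}\le h+o_P(1),\qquad l=1,2.\tag{12}$$

On the held-out data, compute the least squares estimates $\hat\beta_i$ and $\hat\sigma_i^2$ in model $\hat S$. Let $\beta_{i,A}$ be the restriction of $\beta_i$ to $A$. The covariates are independent and $k=o(n_0)$, so
$$\hat\sigma_i^2=(1+o_P(1))\sigma_{i,A}^2,\qquad\|\hat\beta_i-\beta_{i,A}\|^2=o_P(\sigma_{i,A}^2).$$
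Fix $\eta>0$ and reject if
$$|\log(\hat\sigma_1^2/\hat\sigma_2^2)|>\eta\qquad\text{or}\qquad\|\hat\beta_1-\hat\beta_2\|^2>\eta\,\hat\sigma_1^2 .$$
In case (iii), reject also if $\log(\hat\sigma_1^2/\sigma_1^2)>h+\eta$. The type I error tends to zero; for the last rule this follows from (12).

Suppose that the test accepts and that all the $o_P(1)$ terms above are below $\eta$. Define
$$x_i=\frac{\sigma_i^2}{\sigma_{i,A}^2},\qquad z_1=\frac{\sigma^2_{1,A\cup S_2}}{\sigma_{1,A}^2},\qquad z_2=\frac{\sigma^2_{2,A\cup S_1}}{\sigma_{2,A}^2}.$$
By (12) and the acceptance rules, $(x,z)$ satisfies the constraints of $\mathcal F'$ up to factors $e^{O(\eta)}$. In particular, the $x_i$ are bounded away from zero.

Normalize $\sigma_{1,A}=1$. Then $\sigma_{2,A}^2=1+O(\eta)$ and $\|\beta_{1,A}-\beta_{2,A}\|^2=O(\eta)$. Outside $A$, the vector $\beta_i$ has squared norm $(1-x_i)\sigma^2_{i,A}$, of which $(1-z_i)\sigma_{i,A}^2$ lies on $S_1\cap S_2$. The Cauchy–Schwarz inequality and the computation behind (11) give $\mathcal K\le\Psi(x,z)+O(\eta)$.

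By compactness, this is at most $\max_{\mathcal F'}\Psi+\varepsilon(\eta)$, where $\varepsilon(\eta)\to0$ as $\eta\to0$. Alternatives with larger $\mathcal K$ are therefore rejected with probability tending to one.

**Evaluation of the maxima.** Put $\bar x=(x_1+x_2)/2$. We have $\sqrt{(1-z_1)(1-z_2)}\le1-\bar x$ and $\bar x(1/x_1+1/x_2)\ge2$. Hence
$$\Psi\le2\,(1/x_1+1/x_2-2).$$
On $\mathcal F$ we have $x_i\ge e^{-h/w_i}$, which gives the upper estimates in (i) and (ii). The lower estimates follow by taking $z_1=z_2=1$. In case (iii), the display gives $\Psi\le4(e^h-1)$, with equality at $x_i=z_i=e^{-h}$.

Finally, if $w_1=w_2$, the constraints give $1/x_1+1/x_2\le e^{2h}(z_1+z_2)$. With $\psi=\sqrt{(1-z_1)(1-z_2)}$, we have $z_1+z_2\le2(1-\psi)$. Thus $\Psi+2\le2e^{2h}(1-\psi^2)\le 2e^{2h}$, which matches the lower estimates. ∎

### 5.5 Proof of Theorem 3.4

**Upper bounds in (i) and (ii).** Let
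$$\hat R_1=\sup_{|\gamma|_0\le k}\ \frac{\|(I-\Pi)(\mathbf Y-\mathbf X\gamma)\|^2/n_2}{\|\Pi(\mathbf Y-\mathbf X\gamma)\|^2/n_1},$$
and define $\hat R_2$ by exchanging the samples. Reject if $\hat R_1>r_1$ or $\hat R_2>r_2$.

If $\hat R_1>r_1$, then for some $S$ of size $k$ the span of $(\mathbf Y,\mathbf X_S)$ contains a unit vector $y$ with $\|\Pi y\|^2<q:=w_1/(w_1+w_2r_1)$. Under $\mathcal H_0$ this span is uniformly distributed. Its unit sphere has an $\eta$-net of $(3/\eta)^{k+1}=e^{o(N)}$ points, each uniform on the sphere of $\mathbb R^N$. By Lemma 5.5(ii), for small $\eta$,
$$\mathbb P[\hat R_1>r_1]\le\exp\Big\{\frac N2\big[h-\mathrm{kl}(q+2\eta)+o(1)\big]\Big\}.$$
Moreover,
$$\mathrm{kl}(q)=\log(w_1+w_2r_1)-w_2\log r_1>\log w_2+w_1\log r_1=h .$$
So this probability tends to zero for $\eta$ small enough. The same argument applies to $\hat R_2$.

Under an alternative, the choice $\gamma=\beta_i$ gives $\hat R_i\ge(1-o_P(1))R_i$. The bound in (i) follows from (1). In case (ii), $R_2=1+\mathcal K$.

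**Lower bound in (i).** Let $x_1^{-2}=(1-\varepsilon)w_2r_1$ and $x_2^{-2}=(1-\varepsilon)w_1r_2$. Both quantities are at least $(1-\varepsilon)e^h$, so $x_i<\varepsilon$ for $h\ge h_0(\varepsilon)$.

Use two independent groups of $k$ covariates. Let $\Xi_l$ be the sum of group $l$ divided by $\sqrt k$. The covariance of each group differs from the identity only in the direction of this sum:

- in sample 1, $\mathrm{Var}(\Xi_1)=x_1$ and $\mathrm{Var}(\Xi_2)=1/w_1$;
- in sample 2, $\mathrm{Var}(\Xi_1)=1/w_2$ and $\mathrm{Var}(\Xi_2)=x_2$.

In sample $i$, the response is $\sqrt{(1-x_i)/x_i}\;\Xi_i$ plus noise of variance $x_i$. It has variance one, and we may take $\Lambda$ of order $1/w_1$.

The quantity $I(T)$ is a sum over the two groups. If $T$ contains a fraction $\theta$ of group 1, that group contributes $N/2$ times
$$\theta w_1x_1-w_1\log\big(1-\theta+\theta x_1^2\big)-w_2\log\big(1-\theta+\theta/w_2\big).$$
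This function of $\theta$ is convex and vanishes at $0$. At $\theta=1$ it equals $h+w_1[x_1+\log(1-\varepsilon)]$, which is less than $h$. Group 2 is symmetric, so (9) holds.

Finally, $R_1\ge(1-x_1)/(w_2x_1^2)\ge(1-\varepsilon)^2r_1$, and likewise $R_2\ge(1-\varepsilon)^2r_2$. Lemma 5.4 and (1) conclude.

**Upper bound in (iii).** Let $\sigma$ be the known noise level and fix $\eta>0$. Reject if
$$\min_{|S|=k}\|(I-P_S)\mathbf Y\|^2>(1+\eta)N\sigma^2 .$$
The type I error tends to zero, as one sees by taking $S\supset\operatorname{supp}\beta_1$.

Under an alternative, use the decomposition of Section 5.2, and let $S_0$ be the union of the two supports. Then
$$\|(I-P_S)\mathbf Y\|^2\ge\varrho^2\,\|(I-P_{S\cup S_0})v\|^2 .$$
By (I2), the last factor is $\mathrm{Beta}(\frac{N-j}2,\frac{j-1}2)$ with $j=|S\cup S_0|\le3k$. Lemma 5.5(i) and a union bound over at most $p^k$ sets show that it is uniformly at least $e^{-h}-o_P(1)$. By (5), the statistic is at least
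$$(1-o_P(1))\,N\sigma^2(1+w_1w_2\mathcal K)\,e^{-h}.$$
Letting $\eta\to0$ gives the bound. When $w_1=w_2$, it matches Theorem 3.3(iii). ∎

### 5.6 Technical lemma

**Lemma 5.5.**

*(i) If $W\sim\mathrm{Beta}(a,b)$ with $1<a\le N$ and $b=o(N)$, then $\mathbb E\,W^{1-a}\le e^{o(N)}$. By convention, $W=1$ if $b=0$.*

*(ii) If $W\sim\mathrm{Beta}(n_1/2,n_2/2)$ and $q<w_1$, then $\mathbb P[W\le q]\le e^{-N\,\mathrm{kl}(q)/2}$, where*
$$\mathrm{kl}(q)=w_1\log\frac{w_1}q+w_2\log\frac{w_2}{1-q}.$$
*The same bound holds for $\mathbb P[W\ge q]$ when $q>w_1$.*

*(iii) (Laurent and Massart [12].) For $x>0$, both $\mathbb P[\chi_l^2\ge l+2\sqrt{lx}+2x]$ and $\mathbb P[\chi^2_l\le l-2\sqrt{lx}]$ are at most $e^{-x}$.*

*Proof.* In (i), the moment equals $\Gamma(a+b)/\{\Gamma(a)\Gamma(b+1)\}$, and Stirling's formula applies. For (ii), Chernoff's method [14] gives
$$\mathbb P\big[(1-q)\chi^2_{n_1}\le q\chi^2_{n_2}\big]\le(1+\lambda(1-q))^{-n_1/2}(1-\lambda q)^{-n_2/2}.$$
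Take $\lambda=(w_1-q)/\{q(1-q)\}$. The upper tail follows by exchanging the samples. ∎
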